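# The number of passes needed for fixed-threshold low-rank approximation from matrix–vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a suitable rank is known, one round (*pass*) of block products with $A$ and $A^T$ gives a low-rank approximation of $A\in\mathbb R^{m\times n}$, $m\ge n$. We study the extra cost when only an error threshold $\theta$ is given, arithmetic is exact, and $A$ is accessible only through such products. The *overhead* of an algorithm is its worst-case expected number of products divided by one plus a benchmark rank. In the Frobenius norm, the benchmark is the optimal rank at threshold $\theta/2$. In the spectral norm, it is the numerical rank plus the energy of the remaining singular values divided by $\theta^2$.

Suppose that $\|A\|\le\kappa\theta$ with $\kappa\ge2$. For every $P\ge2$, we show that, up to polylogarithmic factors, the optimal overhead with $P$ passes is $n^{1/P}$ in the Frobenius norm and $\min\{n^{1/P},\kappa^{2/(P-1)}\}$ in the spectral norm. For a large constant overhead, doubling the sketch is optimal up to a constant factor when $\kappa$ is unrestricted. It is not optimal in the Frobenius norm with fixed $\kappa$. There, $\Theta(\log n/\log\log n)$ passes are necessary and sufficient, and a Newton rule for the block size attains this bound.

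## 1. Introduction

Image compression, document retrieval and singular value thresholding all require a low-rank approximation $\widehat A$ of a large matrix $A$. The request takes one of two forms:

- In the *fixed-rank* problem, the user supplies the rank.
- In the *fixed-threshold* problem, the user supplies $\theta$ and asks for $\|A-\widehat A\|\le\theta$. The algorithm must find the rank.

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$, and let $A_j$ be its SVD truncated to rank $j$. The numerical rank $\operatorname{rank}_\theta(A)$ is the number of singular values above $\theta$. With a full SVD, the two problems are equally easy.

Large-scale methods instead work in *passes*. In each pass the algorithm chooses blocks $X$ and $Y$, using all earlier answers, and receives $AX$ and $A^TY$. The total number of columns, or *products*, measures the work. The number of passes measures how often the matrix is loaded or the processors are synchronized. With a known rank, the two-sided sketch of [5, 17] needs just one pass.

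Fixed-threshold methods enlarge a basis until a stopping test succeeds. Lee, Li and Zeng [9] and Halko, Martinsson and Tropp [7] add one vector at a time. Blocked methods were developed in [12, 20], and a recent matrix-free version appears in [16].

Our starting point is the work of Liu and Yu [11], who combine blocked deflation with $q$ power steps to obtain a pass-efficient method for the spectral norm. With block size $b$ and output rank $r$, it makes about $(2q+2)r/b$ passes. A small block costs many passes, while a large one wastes products if $r$ is small. Doubling the sketch is the standard compromise [4, 6, 13], and needs $O(\log r)$ enlargements.

Existing lower bounds do not explain this cost. Those in [1, 15, 21] count products at a given rank. Kacham and Woodruff [8] bound the number of rounds of linear measurements, but for a matrix of known rank hidden in noise. To our knowledge, the number of passes forced by *not knowing the rank* has not been determined.

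*A. Contributions*

For $\xi\in\{2,F\}$, define the benchmarks
$$
r_F(A)=\min\{j:\|A-A_j\|_F\le\theta/2\},\qquad r_2(A)=\sum_i\min\{1,\sigma_i^2/\theta^2\}.
$$
Both are at most $\operatorname{rank}(A)$. If $r=\operatorname{rank}_\theta(A)$, then $r_2(A)=r+\|A-A_r\|_F^2/\theta^2$. An algorithm that is told $r_\xi(A)$ needs one pass and $O(r_\xi(A)+1)$ products (Lemma 2.3).

Fix $2\le\kappa\le\infty$, and call $A$ *admissible* if $\|A\|_\xi\le\kappa\theta$. An algorithm, which may know $\kappa$, has *overhead* $\omega\ge1$ if, on every admissible input,

- it returns $\widehat A$ with $\|A-\widehat A\|_\xi\le\theta$ with probability at least $2/3$, and
- its expected number of products is at most $\omega(r_\xi(A)+1)$.

Let $\omega_\xi(P)$ be the infimum of the overheads of algorithms that make at most $P$ passes. For $P\ge2$, put
$$
\Phi_F=n^{1/P},\qquad \Phi_2=\min\{n^{1/P},\kappa^{2/(P-1)}\}.
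$$
We prove that
$$
\frac{\Phi_\xi}{(P\log_2(2\Phi_\xi))^{C}}\le\omega_\xi(P)\le C\,\Phi_\xi. \tag{1.1}
$$
The lower bound covers every adaptive randomized algorithm. In the spectral case, the hard matrices have no singular values in $(0,2\theta)$, so the bound also holds with $\operatorname{rank}_\theta(A)$ as the benchmark.

For constant overhead we obtain two sharper results. When $\kappa=\infty$, the optimal number of passes is $\Theta(\log n)$ in either norm. In the Frobenius norm with fixed $\kappa$, it is $\Theta(\log n/\log\log n)$. The algorithm attaining this bound chooses each block size from the effective rank of the deflated matrix.

The main tool is Theorem 3.3. For suitable spectra, it shows that block Krylov data depend essentially only on low-order spectral moments, even when the block size is within a polylogarithmic factor of the rank.

*B. Notation*

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. A Gaussian matrix has independent standard normal entries. We write $\mathcal R(X)$ for the range of $X$, $\mathsf{orth}(X)$ for an orthonormal basis of it, and $X^\dagger$ for the pseudoinverse. Distances between probability laws are in total variation. For a sketch of width $k$, "with high probability" means with probability at least $1-Ce^{-ck}$.

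## 2. Blocked randomized algorithms with variable block size

We first collect known estimates. If $M$ is fixed and $\Gamma$ is Gaussian with $k$ columns, then with high probability
$$
\tfrac34k\|M\|_\xi^2\le\|M\Gamma\|_\xi^2,\qquad
\|M\Gamma\|_F^2\le\tfrac54k\|M\|_F^2,\qquad
\|M\Gamma\|_2\le\|M\|_F+2\sqrt k\,\|M\|_2. \tag{2.1}
$$
Also, a Gaussian matrix $G$ with $200k$ rows and at most $2k$ columns satisfies, with high probability,
$$
\|G^TG/(200k)-I\|_2\le1/3. \tag{2.2}
$$
These are standard Gaussian concentration bounds; see [7, §10] and [18].

For an $n\times k$ Gaussian matrix $\Omega$ with $k\ge8$, write $Q=\mathsf{orth}(A\Omega)$ and $E=(I-QQ^T)A$.

**Lemma 2.1** (a case of [7, Theorem 10.8]). *With $j=\lfloor k/2\rfloor$, with high probability,*
$$\|E\|_2^2\le C\Big(\sigma_{j+1}^2+\frac1k\sum_{i>j}\sigma_i^2\Big).$$

For $k>n$ this is trivial, because $E=0$ almost surely. Define
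$$
d(\gamma)=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\gamma},\qquad \gamma_k=\inf\{\gamma>0:d(\gamma)\le k/4\}.
$$

**Lemma 2.2.** *There is an absolute constant $C_1\ge1$ such that, with high probability,*
$$
\sigma_i(E)^2\le\min\{\sigma_i^2,C_1\gamma_k\}\quad\text{for all }i,\qquad \|E\|_F^2\le C_1k\gamma_k/2. \tag{2.3}
$$

*Proof.* If $\gamma_k=0$, then $\operatorname{rank}(A)\le k/4$ and $E=0$. Otherwise $d(\gamma_k)=k/4$, so
$$\sum_i\min\{\sigma_i^2,\gamma_k\}\le2\gamma_kd(\gamma_k)=k\gamma_k/2.$$
Hence $\sigma_{j+1}^2<\gamma_k$ and $\sum_{i>j}\sigma_i^2\le k\gamma_k/2$ for $j=\lfloor k/2\rfloor$. Now apply Lemma 2.1 and $\sigma_i(E)\le\sigma_i$. ∎

Our first algorithm is the two-sided sketch [5, 17] followed by an error test.

> **Algorithm 2.1.** A one-pass trial of width $k$.
> 1. Draw Gaussian matrices $\Omega,\Gamma\in\mathbb R^{n\times k}$ and $\Psi\in\mathbb R^{m\times200k}$.
> 2. In one pass, compute $A\Omega$, $A\Gamma$ and $A^T\Psi$.
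> 3. Set $Q=\mathsf{orth}(A\Omega)$ and $\widehat A=Q(\Psi^TQ)^\dagger\Psi^TA$.
> 4. Accept if $\|(A-\widehat A)\Gamma\|_\xi^2\le\frac34k\theta^2$.

**Lemma 2.3.** *There is an absolute constant $C_2$ such that the following hold with high probability. If the trial is accepted, then $\|A-\widehat A\|_\xi\le\theta$. If $k\ge C_2r_\xi(A)$, then the trial is accepted.*

*Proof.* The first claim follows from (2.1). For the second, write
$$(A-\widehat A)\Gamma=E\Gamma-Q(\Psi^TQ)^\dagger\Psi^TE\Gamma.$$
The matrix $U=\mathsf{orth}(E\Gamma)$ is orthogonal to $Q$. Applying (2.2) to $\Psi^T[Q\ \,U]$ gives $\|(\Psi^TQ)^\dagger\Psi^TU\|_2\le1/2$. Thus $\|(A-\widehat A)\Gamma\|_\xi^2\le\frac54\|E\Gamma\|_\xi^2$, and it suffices to prove $\|E\Gamma\|_\xi^2\le\frac35k\theta^2$.

Put $r=r_\xi(A)$. For $\xi=F$,
$$
d(\gamma)\le r+\theta^2/(4\gamma), \tag{2.4}
$$
so $\gamma_k\le2\theta^2/k$ when $k\ge8r$. By (2.3), $\|E\|_F^2\le\theta^2/4+C_1r\gamma_k\le\theta^2/3$ for large $C_2$. Now use (2.1).

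For $\xi=2$, we have $d(\gamma)\le r\theta^2/\gamma$ when $\gamma\le\theta^2$. Hence $\gamma_k\le4r\theta^2/k$. By (2.1) and (2.3), $\|E\Gamma\|_2^2\le Ck\gamma_k\le Cr\theta^2$, which suffices for large $C_2$. ∎

Repeating the trial with geometrically increasing widths gives the upper bound in (1.1).

**Theorem 2.4.** *For $P\ge2$, $\omega_\xi(P)\le C\Phi_\xi$.*

*Proof.* Let $g=\max\{2,\Phi_\xi\}$, and let $K$ be a large constant integer. Run independent trials of widths $k_1,k_2,\dots$, stopping at the first acceptance or after the last trial.

If $\Phi_\xi=n^{1/P}$, take $k_j=\lceil Kg^j\rceil$ for $j\le P$. The last width is at least $C_2n$.

Otherwise $\xi=2$ and $\Phi_2=\kappa^{2/(P-1)}$. Use the first pass to compute $f=\|A\Gamma\|_F^2/K$, where $\Gamma$ is Gaussian with $K$ columns. Then take
$$k_j=\big\lceil K\big(1+f/(\kappa\theta)^2\big)g^j\big\rceil,\qquad j\le P-1.$$
Except with probability $Ce^{-cK}$, the last width is at least $\frac34K\|A\|_F^2/\theta^2\ge C_2r_2(A)$. Admissibility gives $\mathbb Ef/(\kappa\theta)^2\le r_2(A)$.

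In both cases, Lemma 2.3 makes the failure probability less than $1/3$ for large $K$. The cost is at most a constant times the last width used. A rejected width $k$ is followed by a width of at most $2gk$, and a width $k\ge C_2r_\xi(A)$ is rejected with probability at most $Ce^{-ck}$. The expected last width is therefore at most
$$\mathbb Ek_1+2gC_2r_\xi(A)+Cg\sum_kke^{-ck}\le Cg\,(r_\xi(A)+1).\qquad∎$$

In the Frobenius norm, the residual indicates how far the width can safely grow. Deflating one more random vector removes roughly $\|E^TE\|_F^2/\|E\|_F^2$ from $\|E\|_F^2$. A Newton step on the error curve therefore has length $\|E\|_F^4/\|E^TE\|_F^2$. We insert this step into the blocked QB scheme of [12].

> **Algorithm 2.2.** Blocked deflation with Newton block sizes.
>
> **Input:** $A$, a threshold $\theta$, and an initial width $k=k_0\ge8$. The sketch $\Omega$ is initially empty.
> 1. Extend $\Omega$ to $k$ Gaussian columns, and draw a fresh Gaussian $\Gamma\in\mathbb R^{n\times k}$.
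> 2. In one pass, compute $A\Gamma$ and the new columns of $A\Omega$. Extend $Q$ to an orthonormal basis of $\mathcal R(A\Omega)$, and set $Y=(I-QQ^T)A\Gamma$.
> 3. In a second pass, compute $Z=A^TY$ and the new rows of $Q^TA$.
> 4. Set $f=\|Y\|_F^2/k$ and $h=\|Z\|_F^2/k$. If $f\le\frac34\theta^2$, return $\widehat A=QQ^TA$.
> 5. Replace $k$ by $\min\{k^2,\max\{2k,\lceil f^2/h\rceil\}\}$, and return to step 1.

The algorithm needs no bound on the rank or the norm of $A$.

**Theorem 2.5.** *Let $r=r_F(A)$, $0<\delta<1$ and $k_0=\lceil C\log(2/\delta)\rceil$. Algorithm 2.2 uses $O(r+\log(2/\delta))$ products in expectation. With probability at least $1-\delta$, it returns $\widehat A$ with $\|A-\widehat A\|_F\le\theta$ after at most*
$$
\frac{C\log(r+2)}{\log\Big(2+\dfrac{\log(r+2)}{\log(2+\|A\|_F/\theta)}\Big)} \tag{2.5}
$$
*passes.*

*Proof.* Draw an infinite sequence of columns for $\Omega$ in advance, and a separate $\Gamma$ for each integer $k\ge k_0$. At width $k$ we have $Y=E\Gamma$ and $Z=E^TE\Gamma$. Put $\tau=\|E\|_F^2$.

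Let $\mathcal G_k$ be the event that (2.3) holds and that $f$ and $h$ estimate $\tau$ and $\|E^TE\|_F^2$ with relative error at most $1/4$. It fails with probability at most $Ce^{-ck}$. Hence all the $\mathcal G_k$ hold with probability at least $1-\delta$. Stopping on $\mathcal G_k$ implies $\tau\le\theta^2$.

*Products.* Suppose that $\mathcal G_k$ holds and the algorithm does not stop at $k$. Then $\tau\ge\frac35\theta^2$, and
$$
\tau/2\le\tau-\theta^2/4\le\sum_{i\le r}\sigma_i(E)^2\le\min\{\sqrt r\,\|E^TE\|_F,\ C_1r\gamma_k\}.
$$
The first bound in the minimum gives $f^2/h\le9r$. The second gives $\gamma_k\ge0.3\,\theta^2/(C_1r)>0$. By (2.4), $k=4d(\gamma_k)\le4(1+C_1)r$. So the next width is at most $Cr$.

If $\mathcal G_k$ fails, the next width is at most $k^2$. The expected final width is thus at most
$$k_0+Cr+C\sum_kk^2e^{-ck}.$$
The widths at least double, so the total cost is at most a constant times the final width.

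*Passes.* Assume that all the $\mathcal G_k$ hold. Let $k$ be a width at which the algorithm continues, and put $\gamma=\gamma_k$. Define
$$
x_i=\frac{\sigma_i^2\gamma}{\sigma_i^2+\gamma},\qquad \phi(\gamma)=\sum_ix_i,\qquad \rho=\frac{\gamma\phi'(\gamma)}{\phi(\gamma)}.
$$
Here $\phi=k\gamma/4$ and $\sum_ix_i^2=\gamma^2\phi'=4\rho\phi^2/k$. By (2.3), $\sigma_i(E)^2\le2C_1x_i$, so
$$
\tau\le2C_1\phi,\qquad \|E^TE\|_F^2\le16C_1^2\rho\phi^2/k.
$$
The Eckart–Young theorem and the Cauchy–Schwarz inequality give
$$\tau\ge\sum_{i>k}x_i\ge\phi\,(1-2\sqrt\rho).$$
If $\rho\le1/16$, it follows that $f^2/h\ge ck/\rho$. Otherwise $2k\ge ck/\rho$. The next width is therefore at least $\min\{k^2,ck/\rho\}$.

Since $d(\gamma/2)\le2d(\gamma)$, doubling the width at least halves $\gamma_k$. The function $\phi$ is increasing and concave, so its next value is at most
$$\phi(\gamma/2)\le(1-\rho/2)\,\phi(\gamma).$$
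At every continuing width, $0.3\,\theta^2/C_1\le\phi\le\|A\|_F^2$. Summing over the transitions between continuing widths gives
$$\sum\rho\le D:=C\log(2+\|A\|_F/\theta).$$

All these widths are at most $Cr$, so the cap $k^2$ is active at most $C+\log_2\log_2(r+2)$ times. Let $s$ be the number of other transitions. Each multiplies the width by at least $\max\{2,c/\rho\}$. By the arithmetic–geometric mean inequality,
$$2^s\le C(r+2),\qquad (cs/D)^s\le C(r+2).$$
Put $R=\log(C(r+2))$. The first inequality gives $s\le CR$. When $R/D$ exceeds a large constant, the second gives $s\le4R/\log(R/D)$. Together these bounds imply (2.5). ∎

**Remark 2.6.** Each step either reduces $\phi$ or greatly increases the width. The same kind of alternative underlies Radzik's analysis of the discrete Newton method [14].

## 3. Krylov data and the hidden numerical rank

We construct a chain of random matrices of increasing rank. An algorithm cannot distinguish one of them from its successors until it has made nearly as many products as that matrix's rank. To keep its overhead small, it must then climb the chain one pass at a time.

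All inputs in this section are symmetric, so products with $A$ and $A^T$ coincide. Padding with zeros extends the bounds to larger dimensions, and scaling lets us choose $\theta$ freely.

Call a random symmetric matrix *invariant* if its law is unchanged by orthogonal conjugation. The *record* of a run consists of the algorithm's random choices, queries and answers. The *$k$-record* is obtained by stopping before any pass that would bring the total above $k$ products. It determines the size of that refused pass.

Let $S$ be the span of the queries and answers so far. Write $O(S^\perp)$ for the group of orthogonal matrices that fix $S$ pointwise.

**Lemma 3.1.** *Let $A$ be invariant.*

*(a) Given the record, the law of $A$ is invariant under conjugation by $O(S^\perp)$.*

*(b) Let $\mathcal A$ be a set of matrices closed under orthogonal conjugation. Suppose that for each $M\in\mathcal A$ and each subspace $S$ of dimension at most $2k$, some $U\in O(S^\perp)$ satisfies $\|U^TMU-M\|_\xi>2\theta$. Then every algorithm satisfies*
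$$\Pr(\|A-\widehat A\|_\xi>\theta)\ge\tfrac12\Pr(A\in\mathcal A\text{ and at most }k\text{ products are used}).$$

*Proof.* For (a), use induction on the passes. The next query block $X$ is determined by the record. The current conditional law is invariant under the compact subgroup that also fixes $X$, and $A\mapsto AX$ is equivariant under that subgroup. Conditioning on $AX$ therefore leaves invariance under the stabilizer of $AX$.

For (b), part (a) lets us replace $A$ by $V^TAV$, with $V$ uniform in $O(S^\perp)$. The matrix $UV$ is also uniform. The conjugates of $A$ by $V$ and by $UV$ are more than $2\theta$ apart, so the output is within $\theta$ of at most one of them. ∎

The next lemma adapts the block Krylov reduction of Chewi et al. [3] (see also [1]), so that the depth is the number of passes.

**Lemma 3.2.** *Let $A$ be invariant, and let $\Omega$ be an independent Gaussian matrix with $k$ columns. The $k$-record of a $P$-pass algorithm can be sampled from*
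$$H=(\Omega^TA^a\Omega)_{a=0}^{2P}$$
*by a randomized rule that does not depend on the law of $A$.*

*Proof.* The law of $[\Omega,A\Omega,\dots,A^P\Omega]$ is invariant under left rotations. It can therefore be sampled from its Gram matrix, which $H$ determines. So we may assume that these Krylov blocks are given. Put $\mathcal K_j=\mathcal R([\Omega,\dots,A^j\Omega])$.

We simulate the algorithm while maintaining an orthogonal matrix $R$, initially $I$. After $j$ passes, $RS\subseteq\mathcal K_j$, and $R^TAR$ together with the simulated record has the joint law of a true input and its record.

Let $X$ be the next query block, and let $N$ be an orthonormal basis of its projection onto $S^\perp$. Take as many unused columns of $\Omega$ as $N$ has. Project them onto $(RS)^\perp$ and apply Gram–Schmidt, obtaining a uniformly distributed frame $N'$. Choose $V$ uniformly among the elements of $O(S^\perp)$ with $RVN=N'$.

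Given $A$ and the past, $V$ is uniform in $O(S^\perp)$. By Lemma 3.1(a), replacing $R$ by $RV$ preserves the required joint law. After this replacement $\mathcal R(RX)\subseteq\mathcal K_j$, so the answer $R^TARX$ can be computed from the Krylov blocks. The enlarged space $S$ satisfies $RS\subseteq\mathcal K_{j+1}$. At most $k$ columns of $\Omega$ are used in total. ∎

If $A$ has eigenvalue multiset $\Lambda$, then $H$ has the law of
$$
H(\Lambda)=\Big(\sum_{\lambda\in\Lambda}\lambda^ag_\lambda g_\lambda^T\Big)_{a=0}^{2P},
$$
with an independent Gaussian vector $g_\lambda\in\mathbb R^k$ for each eigenvalue.

Let $z_i=\cos\frac{(2i-1)\pi}{2L}$, $1\le i\le L$, be the Chebyshev nodes. For $p<L$, define polynomials of degree at most $p$ by
$$
c_i^{(p)}(y)=\frac1L\Big(1+2\sum_{a=1}^p\cos(a\arccos y)\cos(a\arccos z_i)\Big).
$$
For $|y|\le1$ and every polynomial $v$ of degree at most $p$, discrete orthogonality gives
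$$
v(y)=\sum_ic_i^{(p)}(y)\,v(z_i),\qquad \sum_ic_i^{(p)}(y)^2\le2. \tag{3.1}
$$

**Theorem 3.3.** *Let $t\ge1$ and $L>2Pt$. Suppose that $\Lambda$ contains each $z_i$ at least $384(t+1)kL$ times; its other elements are arbitrary. Let $y$ and $y'$ be random variables with finitely many values in $[-1,1]$, whose moments agree up to order $2Pt$. Then the laws of $H(\Lambda\cup\{y,y\})$ and $H(\Lambda\cup\{y',y'\})$ are within distance $2^{-t}$.*

*Proof.* For a finite signed measure $\mu$ on tuples $H$, write
$$\widehat\mu=\int\exp\Big(-\frac{\mathrm i}2\sum_a\operatorname{tr}(\Theta_aH_a)\Big)\,d\mu,$$
where the $\Theta_a$ are real symmetric matrices. Let $|||\widehat\mu|||$ be the total mass of $|\mu|$. This norm is submultiplicative, and it equals one for a probability measure.

Put $T(\lambda)=\mathrm i\sum_{a=0}^{2P}\lambda^a\Theta_a$. Each eigenvalue contributes the factor
$$\varphi(\lambda)=\mathbb E\,e^{-g^TT(\lambda)g/2},\qquad \varphi(\lambda)^2=\det(I+T(\lambda))^{-1},$$
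to the transform of the law of $H$. Define
$$n_0=384kL,\qquad b=\prod_i\varphi(z_i)^{n_0},\qquad K_i=I-(I+T(z_i))^{-1}.$$

*Step 1: polynomials in the $K_i$.* Let $F=\sum_\alpha f_\alpha\prod_{e\in\alpha}K_e$ have real coefficients. Here each $\alpha$ is a set of $p$ entry positions in $K_1,\dots,K_L$, with at most $k$ positions in any one matrix. We claim that
$$
|||bF|||^2\le(4/n_0)^p\sum_\alpha f_\alpha^2. \tag{3.2}
$$

Take independent Gaussian vectors $g_{i\nu}\in\mathbb R^k$ for $i\le L$ and $\nu\le n_0$, and put $\Xi_{i\nu}=I-g_{i\nu}g_{i\nu}^T$. Gaussian integration gives
$$
\mathbb E\big[\Xi_{i\nu}\,e^{-g_{i\nu}^TT(z_i)g_{i\nu}/2}\big]=\varphi(z_i)K_i. \tag{3.3}
$$
In each monomial of $F$, replace every entry of $K_i$ by the same entry of some $\Xi_{i\nu}$, using distinct indices $\nu$ within each $i$. Average over all such assignments, and call the resulting random variable $\psi$.

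By (3.3) and independence,
$$\mathbb E\Big[\psi\,\exp\Big(-\tfrac12\sum_{i,\nu}g_{i\nu}^TT(z_i)g_{i\nu}\Big)\Big]=bF.$$
Thus $bF$ is the transform of a signed measure of mass at most $\mathbb E|\psi|$.

Each monomial has at least $(n_0/2)^p$ assignments. Different monomials or assignments give different monomials of $\psi$. So the squared coefficients of $\psi$ sum to at most $(2/n_0)^p\sum f_\alpha^2$.

The $\Xi_{i\nu}$ are independent and centered, so terms involving different sets of them are orthogonal. Each has covariance at most $2I$ as a vector in $\mathbb R^{k^2}$. Hence $\mathbb E\psi^2$ is at most $2^p$ times the sum of its squared coefficients. This proves (3.2).

*Step 2: a determinant.* Fix a value of $y$, and put
$$\mathbf c=(c_i^{(2P)}(y))_i,\qquad K=\operatorname{diag}(K_1,\dots,K_L),\qquad M=(I_L-\mathbf 1\mathbf c^T)\otimes I_k.$$
Let $\chi=\det(I-K)=\prod_i\varphi(z_i)^2$. By (3.1), $T(y)=\sum_i\mathbf c_iK_i(I-K_i)^{-1}$. Sylvester's determinant identity now gives
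$$
\chi\,\varphi(y)^{-2}=\det(I-MK)=1-u,\qquad u=\sum_{p\ge1}u_p, \tag{3.4}
$$
where $u_p$ is homogeneous of degree $p$ in $K$. As a polynomial in $y$, $u_p$ has degree at most $2Pp$.

By the Cauchy–Binet formula,
$$u_p=\pm\sum_{|I|=|J|=p}\det M_{I,J}\,\det K_{J,I}.$$
Each minor of $K$ has at most $p!$ monomials, and these use distinct rows. Different minors use different sets of entry positions. The squared coefficients of $u_p$ therefore sum to at most
$$p!\sum_{I,J}(\det M_{I,J})^2\le\|M\|_F^{2p}\le(6kL)^p.$$
The first inequality holds because the sum of squared minors is the $p$th elementary symmetric function of the eigenvalues of $MM^T$. The second follows from (3.1). By (3.2),
$$|||bu_p|||\le4^{-p},\qquad |||bu|||\le1/3.$$

*Step 3: cancellation.* By (3.4),
$$
b^{t+1}\varphi(y)^2=\chi\sum_{a=0}^tb^{\,t+1-a}(bu)^a+\varphi(y)^2(bu)^{t+1}.
$$
Expand each $u^a$ in the sum into products $u_{p_1}\cdots u_{p_a}$. The terms with $p_1+\dots+p_a\le t$ have degree at most $2Pt$ in $y$, so their averages over $y$ and $y'$ agree. Everything else has total norm at most
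$$\sum_{p>t}2^{p-1}4^{-p}+3^{-t-1}\le2^{-t}.$$

By hypothesis, the transform for $\Lambda$ is $b^{t+1}$ times the transform of a probability measure. The two laws therefore differ by a signed measure of mass at most $2\cdot2^{-t}$, so their distance is at most $2^{-t}$. ∎

By scaling, the theorem also holds for the nodes $sz_i$ and the interval $[-s,s]$. We use it to hide many small eigenvalues by adjusting the multiplicities of larger ones. Hiding small atoms by moment matching is familiar from support-size estimation [19], and comparisons of Gaussian sketches underlie the nonadaptive bounds in [10].

**Theorem 3.4.** *For $P\ge2$, $\kappa\ge2$ and $\xi\in\{2,F\}$,*
$$\omega_\xi(P)\ge\Phi_\xi\big/(P\log_2(2\Phi_\xi))^C.$$

*Proof.* Write $\Phi=\Phi_\xi$, and set
$$t=\lceil P\log_2(2\Phi)\rceil+200,\qquad L=2Pt+2,\qquad B=\lfloor\Phi/L^{11}\rfloor,\qquad \eta=L^{-5}.$$
It suffices to rule out an algorithm with overhead $1\le\omega<\Phi/L^{28}$. If one exists, then $B\ge L^{10}$ and $\omega\le2B/L^{17}$.

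*Step 1: the spectra.* For $1\le j\le P$, put
$$s_j^2=B^{1-j},\qquad N_j=L^4B^j,\qquad M_j=\frac{(4P-j)N_j}{2\eta^2},\qquad w=N_js_j^2=L^4B.$$
Let the measure $\alpha_j$ put mass $N_j/L$ at each point $s_jz_i$. Let $\beta_j$ put mass $M_j/2$ at each of $\pm\eta s_j$. Their second moments are $w/2$ and $(4P-j)w/2$.

For $j<P$, the signed measure
$$\Delta_j=\alpha_{j+1}+\beta_{j+1}-\beta_j$$
is symmetric, is supported in $[-\eta s_j,\eta s_j]$, and has second moment zero. Also,
$$\int(\lambda/s_j)^4\,d|\Delta_j|\le4P\eta^2N_j.$$

Write $\ell_i=c_i^{(L-1)}$. Let $\zeta_j$ put mass
$$\int\big(\ell_i(\lambda/s_j)-\ell_i(0)\big)\,d\Delta_j(\lambda)$$
at $s_jz_i$. By (3.1), $\zeta_j$ and $\Delta_j$ have the same moments of orders $1,\dots,L-1$.

On $[-1,1]$ we have $|\ell_i|\le\sqrt2$, so Markov's polynomial inequality gives $|\ell_i^{(4)}|\le\sqrt2L^8$. The first three moments of $\Delta_j$ vanish. By Taylor's theorem,
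$$|\zeta_j(\{s_jz_i\})|\le\frac{\sqrt2L^8}{24}\,4P\eta^2N_j\le\frac{N_j}{2L}.$$
Hence
$$\pi_j=\sum_{i<j}(\alpha_i-\zeta_i)+\alpha_j+\beta_j$$
is a nonnegative measure. Its total mass $|\pi_j|$ is at most $L^{15}B^j$, and its second moment is $2Pw$.

Let $n_1=L^{15}B^P$, so that $2n_1\le\Phi^P\le n$. Draw $n_1$ independent values from
$$\nu_j=\pi_j/n_1+(1-|\pi_j|/n_1)\,\delta_0.$$
Use each value twice as an eigenvalue, and choose uniformly random eigenvectors. Call the resulting invariant matrix $A^{(j)}$. Then
$$\mathbb E\operatorname{rank}(A^{(j)})\le2L^{15}B^j.$$
Also put $A^{(0)}=0$.

*Step 2: admissibility.* For $\xi=2$, take $\theta=\eta s_P/2$. Then $\|A^{(j)}\|_2\le1\le\kappa\theta$, because $4L^{10}B^{P-1}\le\Phi^{P-1}\le\kappa^2$. Since $|z_i|\ge1/L$, every nonzero singular value is at least $2\theta$.

For $\xi=F$, take $\theta^2=5Pw/4$. For $j\ge1$, $\|A^{(j)}\|_F^2$ has mean $4Pw$ and variance at most $8Pw$. Thus $\|A^{(j)}\|_F\le2\theta$ except with probability $8/(Pw)$.

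*Step 3: neighbouring inputs are indistinguishable.* Fix $1\le j<P$ and $k\le B^j$. Since $\pi_{j+1}-\pi_j=\Delta_j-\zeta_j$, the laws $\nu_j$ and $\nu_{j+1}$ agree outside $[-s_j,s_j]$. Conditioned on that interval, their moments agree up to order $L-1>2Pt$.

Replace the $n_1$ draws from $\nu_j$ by draws from $\nu_{j+1}$, one at a time. Both laws give each $s_jz_i$ probability at least $N_j/(2Ln_1)$. By Chernoff's bound, except with probability $Le^{-L^3/32}$, the other draws supply each of these eigenvalues at least
$$L^3B^j/4\ge384(t+1)kL$$
times. Theorem 3.3 then applies to the replacement.

By Lemma 3.2, the $k$-records on $A^{(j)}$ and $A^{(j+1)}$ are within distance
$$
n_1\big(2^{-t}+Le^{-L^3/32}\big)\le\Phi^P2^{-t}\le2^{-P-200}. \tag{3.5}
$$

*Step 4: the algorithm climbs slowly.* Let $q_j$ be the number of products after $j$ passes, with $q_0=0$. If $q_P>B^P$, then for some $0\le j<P$ the event
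$$\mathcal E_j=\{q_j\le B^j,\ q_{j+1}>B^{j+1}\}$$
occurs. The event $\mathcal E_0$ does not depend on the input. For $j\ge1$, $\mathcal E_j$ is determined by the $B^j$-record. By (3.5), its probabilities on $A^{(P)}$ and $A^{(j)}$ differ by at most $P2^{-P-200}$.

On $A^{(j)}$, the overhead bound and Markov's inequality give
$$\Pr(\mathcal E_j)\le\frac8{Pw}+\frac{\omega(2L^{15}B^j+1)}{B^{j+1}}\le\frac8{Pw}+\frac6{L^2}.$$
Summing over $j$ shows that, on $A^{(P)}$, the algorithm uses at most $B^P$ products with probability at least $0.95$.

*Step 5: this is too few products.* By Chebyshev's inequality, except with probability $64/M_P$, both $\eta s_P$ and $-\eta s_P$ have multiplicity at least $3M_P/4$ in $A^{(P)}$. If $\dim S\le2B^P$, each of these eigenspaces then meets $S^\perp$ in dimension at least $M_P/2$.

Let $U\in O(S^\perp)$ exchange subspaces of dimension $\lceil M_P/2\rceil$ from these two intersections and fix their orthogonal complement. Then
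$$\|U^TA^{(P)}U-A^{(P)}\|_2=2\eta s_P,\qquad \|U^TA^{(P)}U-A^{(P)}\|_F^2\ge4\eta^2s_P^2M_P=6Pw.$$
In the relevant norm, the difference exceeds $2\theta$. By Lemma 3.1(b), the algorithm fails with probability at least $0.47$. The input is inadmissible with probability less than $0.01$, so this contradicts the required success probability of $2/3$. ∎

Without a bound on $\kappa$, successive scales can be separated arbitrarily. This removes the logarithmic loss from the bound on passes.

**Theorem 3.5.** *Let $\kappa=\infty$. In either norm, a $P$-pass algorithm with overhead $\omega$ satisfies*
$$P\ge\frac{\log_2n-5}{1+7\log_2(4\omega)}.$$

*Proof.* Let $W=GG^T$, where $G$ is $n\times p$ Gaussian and $p<n$. We first show that the $p$-records on $W$ and $W+E$ become arbitrarily close as the fixed symmetric matrix $E$ tends to zero, uniformly over all algorithms.

We may assume that the queries are orthonormal and are made one at a time. Suppose that $i<p$ queries $X$ have given $WX=Y$, and put $N(Y)=Y(X^TY)^{-1}Y^T$. Given the record, the Schur complement $W-N(Y)$ is Wishart on $\mathcal R(X)^\perp$ with $p-i$ degrees of freedom. This follows by iterating the one-step Bartlett decomposition, as in [2].

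The answer to the next query $x$ is therefore
$$N(Y)x+ax+\sqrt a\,g,$$
where $a\sim\chi^2_{p-i}$ and $g$ is an independent Gaussian vector orthogonal to $X$ and $x$. The random part has a density on $\mathcal R(X)^\perp$ that, up to rotation, depends only on $n,p,i$. Moreover, $\det(X^TY)$ is the product of the previous values of $a$. With probability tending to one as $R\to\infty$, uniformly over algorithms, we thus have $\|Y\|_2\le R$ and $\det(X^TY)\ge1/R$ throughout.

For the input $W+E$ and the same observed pair $(X,Y)$, the law of the next answer is translated by
$$Ex+N(Y-EX)x-N(Y)x.$$
This vector lies in $\mathcal R(X)^\perp$. It tends to zero with $E$, uniformly on the compact set just described. Translation is continuous in $L^1$, so coupling the answers one at a time proves the claim.

Now let $J=\lfloor\log_2n\rfloor-2$ and $J'=J-2$; we may assume $J'\ge1$. Take independent Wishart matrices $W_i$ with $2^i$ degrees of freedom, and put $A^{(j)}=\sum_{i=1}^j\varepsilon^iW_i$. Condition on all $W_i$ with $i\ne j$ and apply the claim. For $\varepsilon$ small enough in terms of $n$, the $2^j$-records on $A^{(j)}$ and $A^{(J)}$ are within $1/n$, for every algorithm and every $j<J$.

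Choose $\theta$ so that, with probability $0.99$, $A^{(J)}$ has at least $2^J$ eigenvalues above $2\theta$. If $\dim S\le2^{J-1}$, then $S^\perp$ contains a unit vector in the span of their eigenvectors, and also a unit null vector. Exchanging these vectors changes $A^{(J)}$ by more than $2\theta$. By Lemma 3.1(b), the algorithm makes more than $2^{J'}$ products on $A^{(J)}$ with probability at least $0.3$.

For $j\le J'$, let $v_j$ be the first cumulative count exceeding $2^j$, capped at $n$. Set $v_j=0$ if there is none. This quantity is determined by the $2^j$-record. Comparison with $A^{(j)}$ shows that, on $A^{(J)}$, $\mathbb Ev_j\le\omega2^{j+1}+1$. By Jensen's inequality,
$$\mathbb E\sum_{j=1}^{J'}\log_2(1+v_j/2^j)\le J'\log_2(4\omega).$$

When more than $2^{J'}$ products are used, the indices $j$ split into at most $P$ intervals on which $v_j$ is constant. An interval of length $l$ contributes at least $l(l-1)/2$ to the sum. The sum is then at least $J'^2/(2P)-J'/2$. Hence
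$$0.3\Big(\frac{J'}{2P}-\frac12\Big)\le\log_2(4\omega),$$
which proves the theorem. ∎

**Corollary 3.6.** *Fix a sufficiently large constant $\omega$. As $n\to\infty$, the least number of passes that permits overhead $\omega$ is*

*(a) $\Theta(\log n/\log\log n)$ in the Frobenius norm, if $2\le\kappa\le\exp((\log n)^{1-\epsilon})$ for a fixed $\epsilon>0$;*

*(b) $\Theta(\log n)$ in either norm, if $\kappa=\infty$.*

*The lower bound in (a) persists for any polylogarithmic overhead.*

*Proof.* For the upper bound in (a), use Theorem 2.5 with $\delta=1/3$. Stop the algorithm at the bound (2.5), evaluated with $n$ and $\kappa$ in place of $r$ and $\|A\|_F/\theta$. For the lower bound, Theorem 3.4 gives $n^{1/P}\le\omega(P+\log_2n)^C$. Part (b) follows from Theorems 2.4 and 3.5. ∎

**Remark 3.7.** In the spectral norm with finite $\kappa$, put $N=\min\{n,\kappa\}$. For large constant overhead, (1.1) places the number of passes between $\Omega(\log N/\log\log N)$ and $O(\log N)$. We do not close this gap, or the corresponding Frobenius gap between the two ranges of $\kappa$ in Corollary 3.6.

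The spectral upper bound is stated in terms of $r_2(A)$. This can greatly exceed $\operatorname{rank}_\theta(A)$ when the singular values have a heavy tail. The lower bound needs no such tail.

## 4. Conclusion

When a matrix is accessed only through block products, the fixed-threshold problem is harder than the fixed-rank problem: the unknown rank must be paid for in passes or in products. We determined this tradeoff up to polylogarithmic factors, relative to the benchmarks $r_2$ and $r_F$.

At large constant overhead, doubling has the optimal order when the accuracy is unrestricted. At a fixed relative accuracy in the Frobenius norm, Newton block sizes save a factor of order $\log\log n$ in passes, and no algorithm saves more. These results assume exact arithmetic. The constants and logarithmic exponents have not been optimized, and we report no numerical experiments.

## References

1. A. Bakshi and S. Narayanan, *Krylov methods are (nearly) optimal for low-rank approximation*, FOCS, 2023.
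2. M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.
3. S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, *Query lower bounds for log-concave sampling*, FOCS, 2023.
4. M. Chrobak and C. Kenyon-Mathieu, *Competitiveness via doubling*, SIGACT News, 37 (2006).
5. K. L. Clarkson and D. P. Woodruff, *Numerical linear algebra in the streaming model*, STOC, 2009.
6. C. Gorman, G. Chávez, P. Ghysels, T. Mary, F.-H. Rouet, and X. S. Li, *Robust and accurate stopping criteria for adaptive randomized sampling in matrix-free hierarchically semiseparable construction*, SIAM J. Sci. Comput., 41 (2019).
7. N. Halko, P. G. Martinsson, and J. A. Tropp, *Finding structure with randomness*, SIAM Rev., 53 (2011), pp. 217–288.
8. P. Kacham and D. P. Woodruff, *Lower bounds on adaptive sensing for matrix recovery*, NeurIPS, 2023.
9. T. L. Lee, T. Y. Li, and Z. Zeng, *A rank-revealing method with updating, downdating, and applications. Part II*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 503–525.
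10. Y. Li, H. L. Nguyen, and D. P. Woodruff, *On sketching matrix norms and the top singular vector*, SODA, 2014.
11. Q. Liu and Y. Yu, *Efficient adaptive randomized algorithms for fixed-threshold low-rank matrix approximation*, arXiv:2508.07553, 2025.
12. P. G. Martinsson and S. Voronin, *A randomized blocked algorithm for efficiently computing rank-revealing factorizations of matrices*, SIAM J. Sci. Comput., 38 (2016), pp. S485–S507.
13. M. Meier and Y. Nakatsukasa, *Fast randomized numerical rank estimation for numerically low-rank matrices*, arXiv:2105.07388.
14. T. Radzik, *Newton's method for fractional combinatorial optimization*, FOCS, 1992.
15. M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC, 2018.
16. A. I. Smith, E. Do, and C. Chen, *Adaptive, matrix-free low-rank approximation*, arXiv:2607.06758, 2026.
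17. J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher, *Practical sketching algorithms for low-rank matrix approximation*, SIAM J. Matrix Anal. Appl., 38 (2017), pp. 1454–1485.
18. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
19. Y. Wu and P. Yang, *Chebyshev polynomials, moment matching, and optimal estimation of the unseen*, Ann. Statist., 47 (2019), pp. 857–883.
20. W. Yu, Y. Gu, and Y. Li, *Efficient randomized algorithms for the fixed-precision low-rank matrix approximation*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1339–1359.
21. H. Zhang et al., *Matrix-vector complexity of low-rank approximation*, arXiv:2609.35840, 2026.
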